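# A short convergence proof for Kiwiel's bundle method for sums of convex functions with smooth weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that every accumulation point of Kiwiel's bundle method is stationary for $h=\sum_{i=1}^m p_if_i$ on a closed convex set in $\mathbb{R}^n$, where $p_i$ are nonnegative and continuously differentiable and $f_i$ are finite and convex. The proof rests on one scalar inequality, the optimality condition of the direction finding subproblem. It needs no $\epsilon$-subdifferentials, no separate treatment of vanishing $p_i$, and no a priori bound on the directions used in descent steps. It covers all $m$ at once, with either selection or aggregation of subgradients.

**Key words.** Nondifferentiable optimization, bundle methods, global convergence, convex local models.

## 1 Introduction

We revisit the method of Kiwiel [Kiw94] for the problem

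$$\text{minimize}\quad h(x):=\sum_{i=1}^m p_i(x)f_i(x)\quad\text{subject to}\quad x\in S. \tag{1.1}$$

Here $S\subset\mathbb{R}^n$ is nonempty, closed and convex, each $p_i:\mathbb{R}^n\to\mathbb{R}_+$ is of class $C^1$, and each $f_i:\mathbb{R}^n\to\mathbb{R}$ is convex. An oracle supplies some $g_i(y)\in\partial f_i(y)$ at each $y\in S$. The main result of [Kiw94], its Theorem 3.6, says that all accumulation points of the iterates are stationary. The iterates need not be bounded, and $\nabla p_i$ need not be Lipschitz.

The original proof is written for $m=1$ and uses five lemmas. Ours treats all $m$ with two short, independent lemmas, because two parts of the argument can be removed.

First, [Kiw94] splits the optimality condition of the subproblem into an $\epsilon$-subgradient, a gradient term and a normal vector, and takes limits of these. This requires upper semicontinuity of the $\epsilon$-subdifferential, and a second argument when the weight vanishes at the limit (Lemma 3.1 there). We keep the condition as an inequality between function values, which passes to the limit by continuity.

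Second, [Kiw94] bounds the direction of each descent step by carrying an estimate through all the null steps that precede it (Lemmas 3.2(iii,iv) and 3.3 there). No such bound is needed. The error in the descent test is at most linear in the direction, whereas the predicted decrease is at least quadratic, so the latter absorbs the former.

The other ingredients are known. The algorithm, the division into two cases and the monotonicity of subproblem values during null steps come from [Kiw94], which builds on [Kiw90]. Our condition on the models is the usual one of [Kiw83, CoL93]. Inequality (2.6) and its consequence (3.1) are standard in the convex case; see, e.g., [LiZ26, Lem. 2]. Convex local models are used to establish stationarity in [NPR08, MaO19], among others. Bounding the squared step by the decrease of the objective is also a standard device; cf. [ASSS23].

We know of no proof of Kiwiel's theorem other than the original one. The later analyses of bundle methods in [DiG23, LiZ26] assume convexity, and that of [ASSS23] assumes weak convexity, which $h$ may lack. The composite bundle method of [OlR26] needs Lipschitz gradients, and the method of [NPR08] uses proximity control instead of a line search.

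Section 2 recalls the method and derives the basic inequality. Section 3 proves the theorem, and §4 covers the weaker assumptions of [Kiw94, Rem. 3.9].

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $N_S(x)$ for the normal cone, and $b(x)=\sum_i f_i(x)\nabla p_i(x)$. Apart from the existence of Lagrange multipliers, we use only two facts from convex analysis:

- A finite convex function on $\mathbb{R}^n$ is continuous, and its subgradients are bounded on bounded sets [Roc70, Thms 10.1 and 24.7].
- A point $x\in S$ minimizes a sum of finite convex functions $\psi_i$ over $S$ iff $0\in\sum_i\partial\psi_i(x)+N_S(x)$ [Roc70, Thm 23.8].

As in [Kiw94], a point $x\in S$ is called *stationary* if

$$0\in\sum_i p_i(x)\partial f_i(x)+b(x)+N_S(x); \tag{1.2}$$

the first two terms form the Clarke subdifferential of $h$ at $x$. The function

$$\phi(x,d)=\sum_i p_i(x)[f_i(x+d)-f_i(x)]+\langle b(x),d\rangle \tag{1.3}$$

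is jointly continuous, convex in $d$, and zero at $d=0$. By the second fact, (1.2) is equivalent to

$$\phi(x,z-x)\ge0\quad\text{for all } z\in S. \tag{1.4}$$

## 2 The method

For $x,y\in S$, let $\bar f_i(\cdot\,;y)=f_i(y)+\langle g_i(y),\cdot-y\rangle\le f_i$ and

$$\alpha(x,y)=\sum_i p_i(x)[f_i(x)-\bar f_i(x;y)]\ge0,\qquad g(x,y)=\sum_i p_i(x)g_i(y)+b(x). \tag{2.1}$$

Replacing each $f_i(x+d)$ by $\bar f_i(x+d;y)$ turns (1.3) into $-\alpha(x,y)+\langle g(x,y),d\rangle$. The functions $p_i$, $f_i$ and $b$ are continuous, and $g_i$ is bounded on bounded sets. Hence $g$ is bounded on bounded sets, and

$$\alpha(x,y)\to0\quad\text{and}\quad g(y,y)-g(x,y)\to0\qquad\text{as } x,y\to\bar x \text{ in } S. \tag{2.2}$$

At iteration $k$ the method has a point $x^k\in S$, a proximity parameter $u^k>0$ and models $\check f_i^k=\max_{j\in J_i^k}f_{ij}^k$. Each $J_i^k$ is finite and nonempty, and each $f_{ij}^k$ is an affine minorant of $f_i$. Put

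$$\check\phi^k(d)=\sum_i p_i(x^k)[\check f_i^k(x^k+d)-f_i(x^k)]+\langle b(x^k),d\rangle, \tag{2.3}$$

which is $\check h^k(x^k+d)-h(x^k)$ in the notation of [Kiw94]. The *direction* and the *predicted descent* are

$$d^k=\arg\min\{\check\phi^k(d)+u^k|d|^2/2: x^k+d\in S\},\qquad v^k=\check\phi^k(d^k). \tag{2.4}$$

They are computed from the equivalent problem

$$\begin{array}{ll}\text{minimize}& u^k|d|^2/2+\sum_i v_i\quad\text{over } d\in S-x^k,\ (v_1,\dots,v_m)\in\mathbb{R}^m,\\[2pt] \text{subject to}& p_i(x^k)[f_{ij}^k(x^k+d)-f_i(x^k)]+f_i(x^k)\langle\nabla p_i(x^k),d\rangle\le v_i\quad\text{for all } i,j.\end{array} \tag{2.5}$$

Slater's condition holds, since $v_i$ may be taken large. Hence (2.5) has *Lagrange multipliers* [Roc70, §28]: numbers $\lambda_{ij}^k\ge0$, zero for inactive constraints, such that the solution minimizes the Lagrangian over $(S-x^k)\times\mathbb{R}^m$. Minimality in $v_i$ gives $\sum_j\lambda_{ij}^k=1$, so the *aggregate* $\tilde f_i^k=\sum_j\lambda_{ij}^kf_{ij}^k$ is an affine minorant of $f_i$.

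Define $\tilde\phi^k$ by (2.3) with $\tilde f_i^k$ in place of $\check f_i^k$. It is affine, minorizes $\phi(x^k,\cdot)$, and equals $v^k$ at $d^k$ by complementarity. Minimality in $d$ gives $\langle\nabla\tilde\phi^k+u^kd^k,d-d^k\rangle\ge0$ for $d\in S-x^k$. This yields the *basic inequality*

$$\phi(x^k,d)\ \ge\ \tilde\phi^k(d)\ \ge\ v^k-u^k\langle d^k,d-d^k\rangle\qquad\text{for all } d\in S-x^k. \tag{2.6}$$

At $d=0$ it reads

$$u^k|d^k|^2\le-v^k=|v^k|. \tag{2.7}$$

In this notation the method is as follows.

**Algorithm 2.1.**

**Step 0** (*Data*). Fix $\epsilon_{\rm opt}\ge0$, $\bar t\in(0,1]$, $0<u_{\min}\le u_{\max}$, and $\kappa_L,\kappa_v,\kappa_R>0$ with $\kappa_L+\kappa_v<\kappa_R<1$. Take $x^1\in S$, $u^1\in[u_{\min},u_{\max}]$, $\check f_i^1=\bar f_i(\cdot\,;x^1)$ and $k=1$.

**Step 1** (*Direction*). Compute $d^k$, $v^k$ and multipliers $\lambda_{ij}^k$ from (2.5).

**Step 2** (*Stopping test*). Stop if $v^k\ge-\epsilon_{\rm opt}$.

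**Step 3** (*Stepsize*). Find $t^k\in[0,1]$ such that $y^{k+1}=x^k+t^kd^k$ permits one of the following two steps, and take that step.

A *descent step* sets $x^{k+1}=y^{k+1}$. It requires $t^k>0$,

$$h(y^{k+1})\le h(x^k)+\kappa_Lt^kv^k, \tag{2.8}$$

and

$$t^k\ge\bar t\quad\text{or}\quad\kappa_v|v^k|\le\alpha(x^k,y^{k+1})+\langle g(y^{k+1},y^{k+1})-g(x^k,y^{k+1}),d^k\rangle. \tag{2.9}$$

A *null step* sets $x^{k+1}=x^k$. It requires

$$-\alpha(x^k,y^{k+1})+\langle g(x^k,y^{k+1}),d^k\rangle\ge\kappa_Rv^k. \tag{2.10}$$

**Step 4** (*Update*). Choose polyhedral models $\check f_i^{k+1}\le f_i$ and $u^{k+1}\in[u_{\min},u_{\max}]$. After a null step these must satisfy

$$u^{k+1}\ge u^k\quad\text{and}\quad\check f_i^{k+1}\ge\max\{\tilde f_i^k,\ \bar f_i(\cdot\,;y^{k+1})\}\quad\text{for all } i. \tag{2.11}$$

Return to Step 1 with $k+1$ in place of $k$.

Every run of the method of [Kiw94] is a run of Algorithm 2.1. Indeed, (2.8)–(2.10) are its tests (2.12)–(2.14), in the form given in its §4 for general $m$. Its update adds the linearizations at $y^{k+1}$ and retains either all pieces with $\lambda_{ij}^k>0$ (*selection*) or the aggregates $\tilde f_i^k$ (*aggregation*, Remark 3.8 there). Both choices give (2.11). Its storage limit only restricts the choices left open above.

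Section 3 applies to any stepsizes that pass the tests of Step 3. The rest of this section shows that such stepsizes can be found, and is not used in the convergence proof. We drop the index $k$, so that $x,x+d\in S$ and $v<0$.

**Procedure 2.2** (*line search*).

(i) Fix $\kappa\in(\kappa_L,\kappa_R-\kappa_v)$ and let $q(t)=h(x+td)-h(x)-\kappa tv$. Start with $t_L=0$ and $t=t_U=1$.

(ii) Assign $t$ to $t_L$ if $q(t)\le0$, and to $t_U$ otherwise.

(iii) If $t$ passes (2.8) and (2.9), return it for a descent step.

(iv) If $t\le\bar t$ and $t$ passes (2.10), return it for a null step.

(v) Pick $t\in[0.9t_L+0.1t_U,\ 0.1t_L+0.9t_U]$ and repeat from (ii).

This is the procedure of [Kiw94] with two apparent misprints corrected. There $\kappa$ is drawn from $(\kappa_L+\kappa_v,\kappa_R)$, although the termination proof uses $\kappa<\kappa_R-\kappa_v$, and (iii) returns $t_L$ instead of the tested $t$. The next proof follows [Kiw94, Lem. 2.3] and [Mif77], with a direct estimate replacing the appeal to semismoothness.

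**Lemma 2.3.** *Procedure 2.2 returns after finitely many trials.*

**Proof.** Suppose not. Then $q(1)>0$, since otherwise (iii) accepts $t=1$. So $q(t_L)\le0<q(t_U)$ throughout. The intervals $[t_L,t_U]$ shrink to a point $\hat t$ with $q(\hat t)\le0$, whence $t_U>\hat t$. Let $t\downarrow\hat t$ through the values of $t_U$, all of which were rejected, and put $y=x+td$, $\hat y=x+\hat td$.

Eventually both alternatives in (2.9) fail. If $\hat t=0$, this follows from (2.2). If $\hat t>0$, then (2.8) holds strictly at $\hat t$ because $\kappa>\kappa_L$, so near $\hat t$ only (2.9) can cause rejection in (iii). In particular $t<\bar t$, so (2.10) fails as well. Adding the two failed inequalities gives $\langle g(y,y),d\rangle<(\kappa_R-\kappa_v)v$.

On the other hand, $q(t)>q(\hat t)$ and $f_i(y)-f_i(\hat y)\le(t-\hat t)\langle g_i(y),d\rangle$, so

$$\kappa v<\frac{h(y)-h(\hat y)}{t-\hat t}\le\sum_i\Big[p_i(y)\langle g_i(y),d\rangle+f_i(\hat y)\frac{p_i(y)-p_i(\hat y)}{t-\hat t}\Big]=\langle g(y,y),d\rangle+o(1).$$

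Thus $\kappa v\le(\kappa_R-\kappa_v)v$, which contradicts $v<0$ and the choice of $\kappa$. □

## 3 Convergence

By (2.6) and (2.7), it will suffice to approach a given accumulation point along iterations with $v^k\to0$. We begin with a run that ends in an infinite sequence of null steps.

**Lemma 3.1.** *If every step $k\ge k_0$ of an infinite run is null, then $v^k\to0$.*

**Proof.** Let $k\ge k_0$, $x=x^{k_0}$ and $\eta^k=v^k+u^k|d^k|^2/2$. By (2.7), $\eta^k\le v^k/2\le0$. By (2.11) and (2.6),

$$v^{k+1}=\check\phi^{k+1}(d^{k+1})\ge\tilde\phi^k(d^{k+1})\ge v^k-u^k\langle d^k,d^{k+1}-d^k\rangle.$$

Adding $u^{k+1}|d^{k+1}|^2/2\ge u^k|d^{k+1}|^2/2$, we get

$$\eta^{k+1}\ge\eta^k+u^k|d^{k+1}-d^k|^2/2. \tag{3.1}$$

So $\eta^k$ increases to a finite limit, $d^{k+1}-d^k\to0$, and $2\eta^{k_0}\le v^k\le0$. By (2.7) the $d^k$ are bounded. Hence so are the $y^{k+1}$, and $|g(x,y^{k+1})|\le C$ for some constant $C$. Now (2.11) and (2.10) give

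$$v^{k+1}\ge-\alpha(x,y^{k+1})+\langle g(x,y^{k+1}),d^{k+1}\rangle\ge\kappa_Rv^k-C|d^{k+1}-d^k|.$$

Therefore $\limsup|v^k|\le\kappa_R\limsup|v^k|<\infty$. Since $\kappa_R<1$, we have $v^k\to0$. □

The argument for descent steps uses no property of the models other than (2.7).

**Lemma 3.2.** *If $K$ is an infinite set of descent steps and $x^k\xrightarrow{K}\bar x$, then $v^k\xrightarrow{K}0$.*

**Proof.** The whole sequence $h(x^k)$ is nonincreasing, so it converges to $h(\bar x)$, and (2.8) gives $t^k|v^k|\xrightarrow{K}0$. By (2.7) and $t^k\le1$,

$$|x^{k+1}-x^k|^2\le t^k|v^k|/u_{\min}\xrightarrow{K}0.$$

Thus $x^{k+1}\xrightarrow{K}\bar x$ too, and (2.2) shows that

$$\epsilon^k:=\frac{t^k|v^k|}{\bar t}+\frac{\alpha(x^k,x^{k+1})+|g(x^{k+1},x^{k+1})-g(x^k,x^{k+1})|}{\kappa_v}\xrightarrow{K}0.$$

For $k\in K$, either alternative in (2.9) implies $|v^k|\le\epsilon^k(1+|d^k|)$. Using $|d^k|\le1+|d^k|^2$ and (2.7), we obtain

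$$|v^k|\le\epsilon^k\,(2+|v^k|/u_{\min}).$$

Hence $|v^k|\le4\epsilon^k$ as soon as $\epsilon^k\le u_{\min}/2$. □

We can now prove Kiwiel's theorem, for any $m$, under the assumptions of §1.

**Theorem 3.3.** *If Algorithm 2.1 does not stop, then each accumulation point of $\{x^k\}$ is stationary for problem (1.1). If it stops and $\epsilon_{\rm opt}=0$, then its last iterate is stationary.*

**Proof.** Let $\bar x$ be an accumulation point of an infinite run. There is an infinite set $K$ such that $x^k\xrightarrow{K}\bar x$ and $v^k\xrightarrow{K}0$. If there are finitely many descent steps, this is Lemma 3.1. Otherwise, take a subsequence converging to $\bar x$ and advance each of its indices to the first descent step at or after it. This does not change the points $x^k$, so Lemma 3.2 applies.

By (2.7), $d^k\xrightarrow{K}0$. For any $z\in S$, (2.6) and $u^k\le u_{\max}$ give

$$\phi(x^k,z-x^k)\ge v^k-u^k\langle d^k,z-x^k-d^k\rangle\xrightarrow{K}0.$$

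By continuity, $\phi(\bar x,z-\bar x)\ge0$, which is (1.4).

If the algorithm stops with $\epsilon_{\rm opt}=0$, then $v^k=0$ and $d^k=0$ by (2.7), and (2.6) gives (1.4) at $x^k$. □

**Remark 3.4.** We also recover [Kiw94, Rem. 3.7]: the algorithm stops whenever $\epsilon_{\rm opt}>0$ and $\{x\in S:h(x)\le h(x^1)\}$ is bounded. An infinite run would have an accumulation point, and hence a subsequence with $v^k\to0$, contrary to Step 2.

## 4 Weaker assumptions

Remark 3.9 of [Kiw94] imposes conditions on $S$ only. To cover its variants, suppose that $p_i\ge0$ on $S$, that $p_i$, $\nabla p_i$ and $f_i$ are finite and continuous on $S$, and that $g_i$ is locally bounded on $S$. The convex functions $f_i$ may equal $+\infty$ outside $S$.

Since $S$ is closed, $g_i$ is bounded on bounded subsets of $S$. The proofs in §§2–3 evaluate $p_i$, $\nabla p_i$, $f_i$ and $g_i$ only on $S$. They therefore apply unchanged and yield (1.4) at the point $\bar x$ in question.

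It remains to deduce (1.2) when some $f_i$ is not finite everywhere. Let $B=\{y\in S:|y-\bar x|\le1\}$ and $F_i=\sup_{y\in B}\bar f_i(\cdot\,;y)$. Then $F_i$ is finite and convex on $\mathbb{R}^n$, $F_i\le f_i$, and $F_i=f_i$ on $B$. In particular, $\partial F_i(\bar x)\subset\partial f_i(\bar x)$. By (1.4), $\bar x$ minimizes $\sum_ip_i(\bar x)F_i+\langle b(\bar x),\cdot\rangle$ over $B$, and hence over $S$ by convexity. The optimality condition quoted in §1 now gives (1.2). Thus Theorem 3.3 holds under these assumptions as well.
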